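\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\hel}{\mathsf h}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\monparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{Instance-Optimal Private Measurement of\\ Demographic Disparities Across Silos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
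\maketitle

\begin{abstract}
An auditor wants a confidence interval for the Wasserstein disparity between the score
distributions of several groups. The $N$ records are split among $d$ silos, and everything a
silo sends must be $\eps$-differentially private. We ask how short the interval can be on each
individual dataset. The answer is an explicit modulus $\rho$ of the pooled scores, evaluated at
$\eta=\sqrt d/(N\eps)$, the error of a single private proportion. On every dataset, every valid
interval has width at least of order $\rho(c\eta)$. One protocol, with no trusted party and no
cryptography, attains a smoothed version of this bound on all datasets at once, with no
logarithmic loss. The smoothing is inactive at most scales and cannot be removed. The protocol
takes $O(\log^*N)$ rounds, and we prove that $\Omega(\log^*N)$ rounds are necessary. A single
round attains the optimal worst-case error $\Theta(\eta)$, but loses a factor close to $\sqrt N$
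on some datasets. The bounds extend to population targets without any assumption on densities.
\end{abstract}

\section{Introduction}

A scoring rule used by many hospitals or lenders has to be audited as a whole, although none of
them may hand over its records. \citet{charpentier} formulate this task for demographic parity.
They measure disparity by a Wasserstein--Fr\'echet variance between pooled group laws, and
estimate it from $k$ quantiles per silo and group, with bias $O(1/k)$ under density bounds. Exact
quantiles carry no formal privacy guarantee, and they leave the trade-off between privacy and
accuracy open.

This paper determines that trade-off. We study it dataset by dataset, because the worst case is
a poor guide: a system that is close to parity can often be certified far more precisely than
an arbitrary one. We also determine how much interaction this precision requires.

\subsection{Motivation}

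Two obstacles separate a federation from a trusted curator.

\monparagraph{(i) No silo knows how much noise is needed.}
A curator can calibrate noise to the dataset at hand, through smooth or inverse sensitivity
\citep{nissim,asi}. These quantities depend on all the records. Without a curator, even the
Hamming distance between two strings, which has sensitivity one, incurs an error close to the
square root of their length \citep{mcgregor}. We will see that Wasserstein disparity contains
such problems.

\monparagraph{(ii) A private sketch pays for every threshold.}
One can release the score distributions privately \citep{dwork,chan,boedihardjo} and plug them
into the disparity. This costs logarithmic factors in the worst case. On particular datasets the
loss is polynomial, and we show that this is true of every one-round method.

\monparagraph{A minimal example.}
Take two groups with the same score law, and certify the squared distance $W_2^2$. The modulus
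defined below is of order $\eta$ if the scores are binary. It is $\eta/J$ if they are uniform on
$J+1\le1/\eta$ equally spaced grades, and of order $\eta^2$ if they are uniform on $[0,1]$. A
worst-case analysis reports $\eta$ in all three cases. Our protocol finds the right width without
being told which case it faces.

\medskip
Non-private summaries for Wasserstein audits are also studied by \citet{basu}. \citet{vauthier}
estimate sliced Wasserstein distances from cdf values at random thresholds and analyze the
privacy of a federated version; we sample thresholds too. \citet{xue} treat fair classification
under federated privacy. \citet{feldman} obtain instance-optimal private estimates of a
\emph{distribution} in Wasserstein loss, with a curator and up to logarithms.

In the local model, total-variation moduli govern linear functionals and regular parametric
problems \citep{rohde,duchi}. Interaction helps for the quadratic functional of a density
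\citep{butucea}, where a second step measures an estimated derivative, as our last round does.
Other separations based on interaction appear in \citet{joseph}, and the factor $\sqrt d$ for a
single count goes back to \citet{beimel}. Judging a valid interval at each instance follows
\citet{cai}. To our knowledge, neither an instance-wise characterization nor a round complexity
was known for measuring a transport cost without a curator.

\subsection{Contributions}
\begin{itemize}
\item \textbf{An explicit modulus.} The sensitivity of disparity at a dataset is determined by the
size of a transport potential and the mass of nearly tied ranks
(Proposition~\ref{prop:modulus}).
\item \textbf{Upper and lower bounds on every dataset.} A purely private protocol attains the
smoothed modulus up to a constant. No protocol beats the modulus on any dataset, even with
unlimited interaction and approximate privacy (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
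\item \textbf{The number of rounds.} This accuracy takes $\Theta(\log^*N)$ rounds, where $\log^*$
is the iterated logarithm. One round is optimal in the worst case and polynomially suboptimal
on some datasets (Theorem~\ref{thm:rounds} and Proposition~\ref{prop:oneshot}).
\item \textbf{Population guarantees.} Under sampling, the same protocol attains the two-point
lower bound at every population, up to the smoothing and a logarithm inside the sampling term
(Theorem~\ref{thm:pop}).
\end{itemize}

\monparagraph{Organization.}
Section~\ref{sec:setting} defines the model and the modulus. Section~\ref{sec:cert} gives the
protocol and its optimality. Section~\ref{sec:rounds} treats interaction, and
Section~\ref{sec:pop} treats sampling. Complete proofs are in the appendices.

\section{Setting and local modulus}\label{sec:setting}

\subsection{Data model and notation}

A record consists of a group $s\in\cS$ and a score in $[0,1]$. Silo $j\in[d]$ holds an arbitrary
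multiset of $n_j$ records. The sizes $n_j$ and $N=\sum_jn_j$ are public. Let $N_s$ be the size of
group $s$. The dataset is \emph{balanced} if $N_s\ge N/\kappa$ for all $s$, where $\kappa$ is a
fixed constant. In particular $g:=|\cS|\le\kappa$.

A \emph{profile} $\nu=(\nu_s)_{s\in\cS}$ is a family of laws on $[0,1]$, with cdfs $F_s$ and
quantile functions $Q_s$. Until Section~\ref{sec:pop}, the audit concerns the pooled empirical
profile of the records actually held.

In each round of a protocol, the server broadcasts a request and every silo replies. A reply
depends on the silo's data, its private coins and the past transcript. The server's coins are
public and belong to the transcript. The protocol is \emph{$(\eps,\delta)$-private} if the
transcript laws $\Pi,\Pi'$ of datasets that differ by replacing one record satisfy
$\Pi(E)\le e^\eps\Pi'(E)+\delta$ for all events $E$. It is \emph{$\eps$-private} if $\delta=0$.
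Both the score and the group of a record are protected. Throughout,
\[
\eps\le1,\qquad \eta:=\frac{\sqrt d}{N\eps}\le1 .
\]
The case $d=1$ is a trusted curator, and one record per silo is local privacy.

\subsection{Disparity as an average of rank comparisons}

A \emph{comparison} is a tuple $q=(s,s',x,y)$ with $s\ne s'$ and $0\le x\le y<1$. Its \emph{gap} is
\[
D_\nu(q):=F_s(x)-F_{s'}(y).
\]

\begin{definition}[Disparity and certificates]
Given a public probability measure $\mu$ on comparisons, let
\[
T(\nu):=\int D_\nu(q)_+\,d\mu(q).
\]
A \emph{certificate} of level $\beta$ is an interval $I$, computed from the transcript, that
contains $T(\nu)$ with probability at least $1-\beta$ on every balanced dataset.
\end{definition}

This covers Wasserstein disparities, by a classical representation \citep[see][]{bobkov}. Let
$\gamma_p$ have density $p(p-1)(y-x)^{p-2}$ on $\{x\le y\}$ if $p>1$, and let $\gamma_1$ be uniform on
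the diagonal. Then $\gamma_p\{x\ge v,\ y<v'\}=(v'-v)_+^p$. For $U$ uniform on $(0,1)$, we have
$D_\nu(q)_+=\PP(Q_s(U)\le x,\ Q_{s'}(U)>y)$. So if $w$ is a symmetric law with full support on
pairs $s\neq s'$, Fubini's theorem gives
\begin{equation}\label{eq:wass}
\mu=w\otimes\gamma_p
\quad\Longrightarrow\quad
T(\nu)=\frac12\sum_{s\ne s'}w(s,s')\,W_p(\nu_s,\nu_{s'})^p .
\end{equation}
For two groups, $T=\frac12W_p^p$. The functionals of \citet{charpentier}, with group weights
$\alpha_s$, are then $U_2=2\alpha_0\alpha_1T$ and $U_1=2\min(\alpha_0,\alpha_1)T$. For more groups with
public weights, $w(s,s')\propto\alpha_s\alpha_{s'}$ gives $U_2=(1-\sum_s\alpha_s^2)T$.

\subsection{The modulus}

A finite signed measure $\lambda$ on comparisons has the \emph{potential}
\[
\phi^\lambda_r(v):=\lambda\{q: s=r,\ x\ge v\}-\lambda\{q: s'=r,\ y\ge v\},
\qquad r\in\cS,\ v\in[0,1].
\]
It satisfies $\phi^\lambda_r(1)=0$ and
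\begin{equation}\label{eq:linear}
\langle\phi^\lambda,\nu\rangle:=\sum_r\int\phi^\lambda_r\,d\nu_r=\int D_\nu\,d\lambda .
\end{equation}
Fix $\nu$, write $D=D_\nu$, and let $\phi$ be the potential of $\ind{D>0}\mu$. Thus
$T(\nu)=\langle\phi,\nu\rangle$.

\begin{definition}[Local modulus]
Put $\Lambda:=\|\phi\|_\infty=\max_r\sup_v|\phi_r(v)|$ and $\Psi(t):=\int(t-|D|)_+\,d\mu$. For a fixed
exponent $a\ge2$, define
\[
\rho(t):=t\Lambda+\Psi(t),\qquad \rho^{(a)}(t):=\sup_{u\ge1}u^{-a}\rho(ut).
\]
\end{definition}

Both $\Psi$ and $\rho$ are convex and vanish at $0$, and $\rho(t)\le2t$. Moreover
$\rho^{(a)}(ut)\le u^a\rho^{(a)}(t)$ for $u\ge1$. The smoothed modulus $\rho^{(a)}$ is a polynomially
weighted analogue of smooth sensitivity.

\begin{proposition}[The modulus is a sensitivity]\label{prop:modulus}
For $0<t\le1/2$, with constants depending only on $g$,
\[
c\,\rho(t/2)\le\sup\Big\{|T(\nu')-T(\nu)|:\max_s\TV(\nu_s,\nu_s')\le t\Big\}\le C\rho(2t).
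\]
\end{proposition}

\monparagraph{Interpretation.}
The term $t\Lambda$ is the first-order effect of moving a mass $t$. The term $\Psi(t)$ accounts for
the comparisons whose sign this may reverse. Take two groups, $p=2$, and densities bounded away
from $0$ and $\infty$ on $[0,1]$. Then $\phi_0(v)=\int_v^1(Q_1(F_0(x))-x)\,dx$ is a Kantorovich
potential, $\Lambda\lesssim\sqrt T$, and $\rho(t)\asymp t\Lambda+t^2$ for $t\le1$.

\section{Federated certificates}\label{sec:cert}

\subsection{Protocol}

If the server knew the sign of every gap, it would know $\phi$. One private linear query would
then return $T$ with error $O(\eta\Lambda)$. The difficulty is that learning $M$ gaps privately
costs a factor polylogarithmic in $M$, so small gaps stay unresolved.

The protocol alternates two operations. It \emph{resolves} the comparisons whose noisy gap is
clearly nonzero, and it \emph{subsamples} the others. The unresolved gaps are known to be small,
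so a polylogarithmic number of them represent the rest well enough. These few can be measured
much more precisely in the next round. After $O(\log^*N)$ rounds the resolution is $O(\eta)$.

The noisy gaps are used only to build a potential. The value of $T$ is read from one final
linear query, in which contributions of opposite sign cancel \emph{before} noise is added.
Appendix~\ref{app:algo} gives the details. The schedule resembles the aggressive elimination of
\citet{agarwal} for bandits.

\subsection{Upper and lower bounds}

\begin{theorem}[One protocol for all datasets]\label{thm:upper}
For every $\mu$, Algorithm~1 is $\eps$-private and takes $O(\log^*N)$ rounds. On every balanced
dataset, with probability at least $1-\beta$, its output satisfies
\[
T(\nu)\in I\qquad\text{and}\qquad |I|\le C\rho^{(a)}(\eta).
\]
Its two-round version satisfies the same statement with the width
$C\rho\big(C\eta\log^3(1/\eta)\big)+C\eta^{a+1}$. The constants depend only on $a$, $\beta$ and $\kappa$.
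\end{theorem}

\begin{theorem}[A lower bound on each dataset]\label{thm:lower}
There is $c=c(\kappa)>0$ with the following property. Suppose that $\sum_jn_j^2\le\kappa N^2/d$,
$\sqrt d/\eps\ge1/c$ and $\delta\le\eps/\sqrt d$. Then every $(\eps,\delta)$-private certificate of level
$\beta\le1/5$, with any number of rounds, satisfies on \emph{every} balanced dataset
\[
\PP\big(|I|\ge c\,\rho(c\eta)\big)\ge\tfrac12 .
\]
\end{theorem}

The lower bound applies even to a certificate designed with that particular dataset in mind.
It holds however the scores are allocated to silos. Selection across silos, which makes local
audits misleading, therefore does not affect either bound.

The two theorems match up to a constant whenever $\rho^{(a)}(c\eta)=O(\rho(c\eta))$. This holds in all
the examples above. In general it holds at most scales, and some smoothing is unavoidable.

\begin{proposition}[Role of the smoothing]\label{prop:smooth}
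Let $\mu$ be as in \eqref{eq:wass}.
\begin{enumerate}
\item For every profile and every $n\ge1$, we have $\rho^{(a)}(2^{-i})\le2^a\rho(2^{-i})$ for all
$i\in[n]$, with at most $\frac{p}{a-1}n+C(p,w)$ exceptions.
\item Take two silos and two groups, and fix $L\ge1$. For large $N$ divisible by $4$, no $1$-private
protocol estimates $T$ within $L\rho(L\eta)$ with probability $2/3$ on all balanced datasets.
\end{enumerate}
\end{proposition}

\section{One round versus many}\label{sec:rounds}

For the lower bounds, take two silos, two groups, $\eps=1$, $T=\frac12W_p^p$ with any $p\ge1$, and
$N$ divisible by $4$. Say that a protocol has \emph{ratio} $L$ if it is $1$-private and estimates
$T$ within $L\rho^{(a)}(\eta)$, with probability at least $2/3$, on every balanced dataset.
Theorem~\ref{thm:upper} gives a constant ratio.

\begin{theorem}[Round complexity]\label{thm:rounds}
\leavevmode
\begin{enumerate}
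\item A protocol with ratio $L$ has at least $c\log^*N-C(L,p)$ rounds, where $c>0$ is absolute.
\item For large $N$, a one-round protocol has ratio at least $c(a,p)\,N^{\frac{a-1}{2(a-1+p)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The first part is a round elimination in the style of \citet{miltersen}. Messages have unbounded
length here, so the usual counting of bits is not available. Privacy takes its place. What a
message reveals about the position of one record is spread over the scales of the score axis,
so at some scale it reveals almost nothing. We hide a smaller instance at that scale and delete
the message. The second part is a reconstruction argument in the spirit of \citet{dinur}.
\end{proof}

The exponent in the second part tends to $1/2$ as $a$ grows. By contrast, the worst case needs no
interaction and no logarithm.

\begin{proposition}[One round in the worst case]\label{prop:oneshot}
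For all $d$, $\eps$ and $\mu$, there is a one-round $\eps$-private certificate of level $\beta$ and width
$C(\beta,\kappa)\,\eta$.
\end{proposition}

Under the conditions of Theorem~\ref{thm:lower} this order is optimal, since $\rho(t)=t$ when all
scores equal $1$.

\section{From records to populations}\label{sec:pop}

Now let the $N$ triples $(Z,S,A)$ of score, group and silo be i.i.d.\ from a law $P$ with
$P(S=s)\ge2/\kappa$ for all $s$. In this section $\nu_s=\mathcal L(Z\mid S=s)$, and $\rho$ is the
modulus of this population profile. Write $\hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and
\[
\omega(t):=\sup\Big\{|T(\nu')-T(\nu)|:\max_s\hel(\nu_s,\nu_s')\le t\Big\}.
\]

\begin{theorem}[Privacy and sampling]\label{thm:pop}
\leavevmode
\begin{enumerate}
\item For $N\ge N_0(\beta,\kappa)$, the center $\widehat T$ of the interval of Algorithm~1 satisfies, with
probability at least $1-2\beta$ and with $C=C(a,\beta,\kappa)$,
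\[
|\widehat T-T(\nu)|\le C\rho^{(a)}(\eta)+C\,\omega\Big(\frac{C\log N}{\sqrt N}\Big).
\]
\item Suppose that $d\le N$, $\sum_jP(A=j)^2\le\kappa/d$ and $\delta\le\eps/\sqrt d$. There is a law $P'$
such that every $(\eps,\delta)$-private estimator, under $P$ or under $P'$, has error at least
\[
c\,\rho(c\eta)+c\,\omega\big(c/\sqrt N\big)
\]
with probability at least $1/3$. Here $c=c(\kappa)$.
\end{enumerate}
\end{theorem}

The proof also bounds the error of the non-private plug-in estimator by the $\omega$ term alone.
This complements the limit theorem of \citet{delbarrio} and the intervals of \citet{manole} by a
finite-sample optimality statement at every profile, including profiles with atoms or gaps.

\section{Discussion and conclusion}

The disparity depends on the pooled distributions through the signs of their rank gaps and one
linear statistic. Both can be obtained from noisy sums. This is why silos that trust nobody can
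adapt to a sensitivity that none of them can compute.

\monparagraph{Limitations.}
Scores are bounded and one-dimensional, and each group holds a fixed share of the records. The
constants are not optimized, and we report no experiments. The first message has length
polynomial in $1/\eta$, with an exponent that grows with $a$. The round lower bounds are proved for
pure privacy only. The sampling terms in Theorem~\ref{thm:pop} differ by a logarithm in their
argument.

\monparagraph{Conclusion.}
The cost of privacy for a federated audit is the effect of altering about $\sqrt d/\eps$ records
of the dataset at hand, up to the smoothing. A one-shot audit reaches this cost in the worst
case. Reaching it on all datasets takes $\Theta(\log^*N)$ rounds.

\section*{Impact Statement}

The certificates studied here protect individuals and tell an auditor how far a noisy measurement
can be trusted. They assume that silos report honestly. They do not hide the disparity of a large
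silo, and they address only one notion of fairness.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2017)]{agarwal}
A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin
tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.

\bibitem[Asi and Duchi(2020)]{asi}
H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse
sensitivity mechanisms. \emph{NeurIPS}, 2020.

\bibitem[Basu and Chanda(2025)]{basu}
D.~Basu and D.~Chanda. Sublinear algorithms for Wasserstein and total variation distances:
applications to fairness and privacy auditing. arXiv:2503.07775, 2025.

\bibitem[Beimel et~al.(2008)]{beimel}
A.~Beimel, K.~Nissim and E.~Omri. Distributed private data analysis: simultaneously solving how
and what. \emph{CRYPTO}, 2008.

\bibitem[Bobkov and Ledoux(2019)]{bobkov}
S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich
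transport distances. \emph{Memoirs of the AMS}, 2019.

\bibitem[Boedihardjo et~al.(2024)]{boedihardjo}
M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Private measures, random walks, and synthetic data.
\emph{Probability Theory and Related Fields}, 2024.

\bibitem[Braverman et~al.(2016)]{braverman}
M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for
statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

\bibitem[Butucea et~al.(2023)]{butucea}
C.~Butucea, A.~Rohde and L.~Steinberger. Interactive versus noninteractive locally differentially
private estimation: two elbows for the quadratic functional. \emph{Annals of Statistics}, 2023.

\bibitem[Cai et~al.(2013)]{cai}
T.~Cai, M.~Low and Y.~Xia. Adaptive confidence intervals for regression functions under shape
constraints. \emph{Annals of Statistics}, 2013.

\bibitem[Chan et~al.(2011)]{chan}
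T.-H.~H. Chan, E.~Shi and D.~Song. Private and continual release of statistics.
\emph{ACM TISSEC}, 2011.

\bibitem[Charpentier et~al.(2026)]{charpentier}
A.~Charpentier, A.~Fernandes Machado, O.~C\^ot\'e and F.~Hu. Federated measurement of demographic
disparities from quantile sketches. arXiv:2602.18870, 2026.

\bibitem[del Barrio et~al.(2019)]{delbarrio}
E.~del Barrio, P.~Gordaliza and J.-M. Loubes. A central limit theorem for $L_p$ transportation cost
on the real line with application to fairness assessment in machine learning.
\emph{Information and Inference}, 2019.

\bibitem[Dinur and Nissim(2003)]{dinur}
I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.

\bibitem[Duchi and Ruan(2024)]{duchi}
J.~Duchi and F.~Ruan. The right complexity measure in locally private estimation: it is not the
Fisher information. \emph{Annals of Statistics}, 2024.

\bibitem[Dwork et~al.(2010)]{dwork}
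C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation.
\emph{STOC}, 2010.

\bibitem[Feldman et~al.(2024)]{feldman}
V.~Feldman, A.~McMillan, S.~Sivakumar and K.~Talwar. Instance-optimal private density estimation
in the Wasserstein distance. \emph{NeurIPS}, 2024.

\bibitem[Giles(2008)]{giles}
M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND.
\emph{RANDOM}, 2009.

\bibitem[Joseph et~al.(2020)]{joseph}
M.~Joseph, J.~Mao and A.~Roth. Exponential separations in local differential privacy.
\emph{SODA}, 2020.

\bibitem[Manole et~al.(2022)]{manole}
T.~Manole, S.~Balakrishnan and L.~Wasserman. Minimax confidence intervals for the sliced
Wasserstein distance. \emph{Electronic Journal of Statistics}, 2022.

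\bibitem[McGregor et~al.(2010)]{mcgregor}
A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan. The limits of two-party
differential privacy. \emph{FOCS}, 2010.

\bibitem[Miltersen et~al.(1998)]{miltersen}
P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric
communication complexity. \emph{Journal of Computer and System Sciences}, 1998.

\bibitem[Nissim et~al.(2007)]{nissim}
K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data
analysis. \emph{STOC}, 2007.

\bibitem[Rohde and Steinberger(2020)]{rohde}
A.~Rohde and L.~Steinberger. Geometrizing rates of convergence under local differential privacy
constraints. \emph{Annals of Statistics}, 2020.

\bibitem[Vauthier et~al.(2026)]{vauthier}
C.~Vauthier, Q.~M\'erigot and A.~Korba. Highly data parallelizable estimation of the
sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

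\bibitem[Xue and Yu(2026)]{xue}
G.~Xue and Y.~Yu. Federated fairness-aware classification under differential privacy.
arXiv:2603.24392, 2026.

\end{thebibliography}

\appendix

\section{Algorithm}\label{app:algo}

We use two standard facts. Adding independent Laplace noise of scale $\Delta/\eps$ to a vector of
$\ell_1$-sensitivity $\Delta$ is $\eps$-private. Privacy parameters add under adaptive composition.

\monparagraph{Group sizes.}
In the first round, each silo sends its group counts with Laplace noise of scale $6/\eps$, at a
privacy cost of $\eps/3$. Let $\widehat N_s$ be the noisy total, raised to $1$ if it is smaller. By
Chebyshev's inequality there is $C_0=C_0(\beta,\kappa)$ such that
\[
\cE_0:=\big\{|\widehat N_s/N_s-1|\le C_0\eta\ \text{ for all }s\big\}
\]
has probability at least $1-\beta/8$.

\begin{lemma}[Tree mechanism; \citealp{dwork,chan}]\label{lem:tree}
Given $M\ge2$ comparisons and $b\ge1$, one $(\eps/b)$-private round produces estimates $\widehat D(q)$ of
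their gaps. The mechanism does not depend on the order of the comparisons. Assume
$C_0\eta\le1/2$ and condition on any counts in $\cE_0$. Then, for some $C_1=C_1(\beta,\kappa)$:
\begin{enumerate}
\item each error $\widehat D(q)-D(q)$ has root mean square at most $C_1b\eta\log^2M$;
\item with probability at least $1-1/M$, all errors are at most $C_1b\eta\log^2M$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
The thresholds cut $[0,1]$ into at most $2M+1$ cells. Build a binary tree on these cells, with
$H=O(\log M)$ levels. Each silo releases its count for every group and node, with Laplace noise of
scale $2Hb/\eps$. The sensitivity is $2H$.

A pooled count $N_sF_s(x)$ is a sum of at most $dH$ node counts. Its noise has standard deviation
$O(H^{3/2}b\sqrt d/\eps)$. By Bernstein's inequality it exceeds
$C(Hb/\eps)(\sqrt{dH\log M}+\log M)$ with probability at most $M^{-3}$. Take a union bound over the
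$2M$ required counts. Division by $\widehat N_s$ multiplies the noise by at most $2\kappa/N$ and adds an
error of at most $2C_0\eta$.
\end{proof}

\monparagraph{Schedule.}
Choose $C_2\ge1$ such that $2C_1(\log t)\log^2\lceil t^{2a+4}\rceil\le C_2\log^3t$ for $t\ge e$. Choose
$t_*\ge\max(e^6,2C_0,16/\beta)$ such that $C_2\log^3t\le\sqrt t$ for $t\ge t_*$. Set
\[
t_0=1/\eta,\qquad t_{k+1}=C_2\log^3t_k,\qquad M_k=\lceil t_k^{2a+4}\rceil,\qquad b_k=\log t_k,
\]
and let $K$ be the first index with $t_K\le t_*$. Since $t_{k+2}\le\log t_k$ for large $t_k$, we have
$K=O(\log^*N)$. Since $\log t_k\ge2^{K-1-k}\log t_*$ for $k<K$,
\begin{equation}\label{eq:sums}
\sum_{k<K}\frac1{b_k}\le\frac13,\qquad\sum_{k<K}\frac1{t_k}\le\frac2{t_*}\le\frac\beta8 .
\end{equation}

\monparagraph{Algorithm 1 (resolve, subsample, measure).}
If $K=0$, return $[0,1]$. Otherwise collect the group sizes, put $\mu_0=\mu$, and write $w_k$ for the
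total mass of $\mu_k$.
\begin{enumerate}
\item For $k=0,\dots,K-1$, run stage $k$:
\begin{enumerate}
\item Draw $M_k$ independent comparisons from $\mu_k/w_k$ and give each the weight $w_k/M_k$. Call the
resulting measure $\tilde\mu_k$. (If $w_k=0$, all later measures are zero.)
\item Estimate their gaps by Lemma~\ref{lem:tree} with $b=b_k$.
\item Set $\lambda_k=\ind{\widehat D>t_{k+1}\eta/2}\,\tilde\mu_k$ and
$\mu_{k+1}=\ind{|\widehat D|\le t_{k+1}\eta/2}\,\tilde\mu_k$.
\end{enumerate}
\item Broadcast the potential $\widehat\phi$ of $\lambda=\sum_k\lambda_k$, and put
$\widehat\Lambda=\|\widehat\phi\|_\infty$. For each $s$, each silo returns the sum of $\widehat\phi_s$ over its
scores in group $s$, with Laplace noise of scale $6\widehat\Lambda/\eps$.
\item Divide the total for group $s$ by $\widehat N_s$ and sum over $s$ to get $\widehat T$. Return
$I=[\widehat T-R,\widehat T+R]$, where, for a large enough $C_3=C_3(\beta,\kappa)\ge1$,
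\[
R=C_3\,\eta\Big(\widehat\Lambda+t_Kw_K+\sum_{k<K}w_kt_k^{-a}\Big).
\]
\end{enumerate}
The two-round version replaces $K$ by $\min(K,1)$.

\section{Technical lemmas}\label{app:tech}

For any profile $\nu'$ with gaps $D'$, identity \eqref{eq:linear} gives
\begin{equation}\label{eq:expand}
T(\nu')-T(\nu)=\langle\phi,\nu'-\nu\rangle+\Rem(\nu'),\qquad
\Rem(\nu'):=\int_{D>0}(-D')_+\,d\mu+\int_{D\le0}(D')_+\,d\mu .
\end{equation}
The integrand of $\Rem$ is nonnegative and at most $(|D'-D|-|D|)_+$.

\begin{lemma}[The potential has a large positive part]\label{lem:sup}
We have $\sum_s\sup\phi_s\ge\Lambda$.
\end{lemma}

\begin{proof}
Each $\sup\phi_s$ is nonnegative because $\phi_s(1)=0$. So the sum is at least $\phi_r(v_r)$ for any
group $r$ and score $v_r$. It remains to bound $-\phi_r(v_r)$.

Put $u=F_r(v_r)$, and for $s\neq r$ choose $v_s\in[0,1]$ with $F_s(v_s-)\le u\le F_s(v_s)$. Then
\[
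\sum_s\phi_s(v_s)=\int_{D>0}\big(\ind{v_s\le x}-\ind{v_{s'}\le y}\big)\,d\mu .
\]
The bracket is negative only if $x<v_s$ and $y\ge v_{s'}$, and in that case $D\le u-u=0$. The integral
is therefore nonnegative, and $-\phi_r(v_r)\le\sum_{s\ne r}\sup\phi_s$.
\end{proof}

The next lemma shows that the modulus is attained by a perturbation that every silo can
share. For $v\in[0,1]^\cS$ and $0<\theta\le1/2$, let $\nu^v_s=(1-\theta)\nu_s+\theta\delta_{v_s}$.

\begin{lemma}[Point contaminations attain the modulus]\label{lem:contam}
There are $c,\gamma>0$, depending only on $g$, such that for all $\nu$ and $\theta$ some $v$ has the
following property. Every profile $\nu'$ with
\begin{equation}\label{eq:close}
\sup_q|D_{\nu'}(q)-D_{\nu^v}(q)|\le\gamma\theta,\qquad
|\langle\phi,\nu'-\nu^v\rangle|\le\gamma\theta\Lambda
\end{equation}
satisfies $|T(\nu')-T(\nu)|\ge c\,\rho(\theta/2)$.
\end{lemma}

\begin{proof}
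Let $A=8(2g+1)$, $\gamma=1/(32A)$, $\Psi_0=\Psi(\theta/2)$ and $T=T(\nu)$. The linear term
$\langle\phi,\nu^v-\nu\rangle=\theta(\sum_s\phi_s(v_s)-T)$ is at most $2g\theta\Lambda$ in absolute value.

\emph{Case 1: $\Psi_0\ge A\theta\Lambda$.} For $v\in\{0,1\}^\cS$ we have
$D_{\nu^v}=(1-\theta)D+\theta(v_{s'}-v_s)$. Call $q$ opposed if $D>0$ and $v_{s'}-v_s=-1$, or if $D\le0$
and $v_{s'}-v_s=1$. At an opposed $q$, the integrand of $\Rem(\nu')$ is at least $(\theta/2-|D|)_+$.
Under a uniform $v$, each $q$ is opposed with probability $1/4$. So some $v$ guarantees
$\Rem(\nu')\ge\Psi_0/4$, and then
\[
T(\nu')-T\ge\Psi_0/4-(2g+1)\theta\Lambda\ge\Psi_0/8 .
\]

\emph{Case 2: $\Psi_0<A\theta\Lambda$ and $T\le\Lambda/2$.} By Lemma~\ref{lem:sup}, some $v$ has
$\sum_s\phi_s(v_s)\ge7\Lambda/8$. As $\Rem\ge0$, we get
$T(\nu')-T\ge(3/8-\gamma)\theta\Lambda\ge\theta\Lambda/4$.

\emph{Case 3: $\Psi_0<A\theta\Lambda$ and $T>\Lambda/2$.} Take $v_s=1$ for all $s$, so that
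$D_{\nu^v}=(1-\theta)D$. By convexity of $\Psi$,
\[
\Rem(\nu')\le\int(\gamma\theta-|D|/2)_+\,d\mu\le\Psi(2\gamma\theta)\le4\gamma\Psi_0\le\theta\Lambda/8 .
\]
Hence $T(\nu')-T\le-\theta T+\gamma\theta\Lambda+\theta\Lambda/8\le-\theta\Lambda/4$.

In each case the change is at least a constant times $\theta\Lambda/2+\Psi_0=\rho(\theta/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
For the lower bound, apply Lemma~\ref{lem:contam} with $\theta=t$ and $\nu'=\nu^v$. For the upper
bound, the two terms of \eqref{eq:expand} are at most $2gt\Lambda$ and $\Psi(2t)$ in absolute value.
\end{proof}

\monparagraph{Grid datasets.}
All our two-silo lower bounds use one construction. Let $\cS=\{0,1\}$, $T=\frac12W_p^p$, $\eps=1$ and
$n=N/2$, so that $\eta\le1/n$. Let $V$ be even, with $(J+1)V\le n$. Silo $j\in\{1,2\}$ is given integers
$E^{(j)}_1,\dots,E^{(j)}_J$ of absolute value at most $V/8$.

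It holds $N/4$ records of each group, with scores in $\{0,1/J,\dots,1\}$. For $i\in[J]$, the number of
its scores that are at most $(i-1)/J$ equals $iV/2+E^{(j)}_i$ in group $0$ and $iV/2$ in group $1$.
These are valid cumulative counts. Adding $\pm1$ to $E^{(j)}$ on an interval of indices replaces one
record. Put $E=E^{(1)}+E^{(2)}$.

\begin{lemma}[Modulus of a grid dataset]\label{lem:grid}
For $t\le V/(2n)$,
\[
T=\frac{J^{-p}}{2n}\sum_i|E_i|,\qquad
\Lambda\le\frac{J^{-p}}2\Big(1+\max_k\Big|\sum_{i\ge k}\operatorname{sgn}E_i\Big|\Big),\qquad
\Psi(t)\le tJ^{-p}\,\#\{i:|E_i|<tn\}.
\]
\end{lemma}

\begin{proof}
Call $[(i-1)/J,i/J)$ the $i$th cell. If $x$ and $y$ lie in different cells, then $D\le-3V/(4n)$, and the
comparison contributes to none of the three quantities. If both lie in cell $i$, then $D=E_i/n$ for
$s=0$ and $D=-E_i/n$ for $s=1$. Each of these two sets of comparisons has measure $J^{-p}/2$. This gives
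$T$ and $\Psi$.

A cell $i$ to the right of $v$ adds $\frac12J^{-p}\operatorname{sgn}E_i$ to $\phi_0(v)$ and the opposite
amount to $\phi_1(v)$. The cell containing $v$ adds at most $\frac12J^{-p}$ in absolute value.
\end{proof}

\section{Proofs for Section~\ref{sec:cert}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $K=0$. Then $\eta\ge1/t_*$ and $\rho^{(a)}(\eta)\ge(\eta/2)^a\Psi(2)\ge(2t_*)^{-a}$, so $[0,1]$
satisfies both claims. Assume $K\ge1$ from now on.

\monparagraph{Step 1: privacy.}
The group sizes cost $\eps/3$. The stages cost at most $\eps/3$ by \eqref{eq:sums}. The last query is
determined by the earlier transcript and has sensitivity $2\widehat\Lambda$, so it costs $\eps/3$. There are
$K+1$ rounds.

\monparagraph{Step 2: a telescoping identity.}
Call stage $k$ accurate if all its errors are at most $t_{k+1}\eta/2$. Let $\cE_k$ be the event that
$\cE_0$ holds and stages $0,\dots,k-1$ are accurate. By Lemma~\ref{lem:tree} and the choice of $C_2$,
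$\PP(\cE_k\setminus\cE_{k+1})\le1/M_k$.

On $\cE_k$, the measure $\mu_k$ is carried by $\{|D|\le t_k\eta\}$. For $k=0$ this holds because
$t_0\eta=1$. In an accurate stage, the comparisons in $\lambda_k$ have $D>0$ and the discarded ones have
$D<0$. Thus $\ind{D>0}\tilde\mu_k=\lambda_k+\ind{D>0}\mu_{k+1}$. Summing over $k$, we obtain on $\cE_K$
\begin{equation}\label{eq:tele}
\ind{D>0}\mu=\lambda+\ind{D>0}\mu_K+\sum_{k<K}\zeta_k,\qquad
\zeta_k:=\ind{D>0}(\mu_k-\tilde\mu_k).
\end{equation}

\monparagraph{Step 3: coverage.}
Integrate $D$ against \eqref{eq:tele} and use \eqref{eq:linear}:
\[
|T(\nu)-\langle\widehat\phi,\nu\rangle|\le t_K\eta\,w_K+\sum_{k<K}\Big|\int D\,d\zeta_k\Big| .
\]
Condition on the history before stage $k$. On $\cE_k$, the variable $\int D\,d\zeta_k$ is centered, with
variance at most $(w_kt_k\eta)^2/M_k$. So it exceeds $\eta w_kt_k^{-a}$ in absolute value with
probability at most $t_k^{-2}$.

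Next, $\widehat T-\langle\widehat\phi,\nu\rangle$ is the sum over $s$ of
$(N_s/\widehat N_s-1)\int\widehat\phi_s\,d\nu_s$ and of $d$ Laplace variables divided by $\widehat N_s$. On $\cE_0$,
Chebyshev's inequality bounds it by $C_3\eta\widehat\Lambda$, except with conditional probability $\beta/8$.
Since $\sum_{k<K}(M_k^{-1}+t_k^{-2})\le\beta/8$, the event $\cE_K\cap\{T(\nu)\in I\}$ has probability at
least $1-\beta/2$.

\monparagraph{Step 4: width.}
For a fixed set $B$ of comparisons, $\EE\mu_{k+1}(B)\le\EE\tilde\mu_k(B)=\EE\mu_k(B)$. By induction,
$\EE\mu_k(B)\le\mu(B)$. Take $B=\{|D|\le t_k\eta\}$. For $k\le K$,
\begin{equation}\label{eq:mass}
\eta\,\EE[w_k\mathbf 1_{\cE_k}]\le\eta\,\mu(B)\le\frac{\Psi(2t_k\eta)}{t_k}
\le2^at_k^{a-1}\rho^{(a)}(\eta).
\end{equation}
Taking potentials in \eqref{eq:tele} gives, on $\cE_K$,
\[
\widehat\Lambda\le\Lambda+w_K+\sum_{k<K}\|\phi^{\zeta_k}\|_\infty .
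\]
The potential $\phi^{\zeta_k}$ evaluates $\mu_k-\tilde\mu_k$ on $2g$ nested families of sets. By the
Dvoretzky--Kiefer--Wolfowitz inequality, the conditional mean of $\|\phi^{\zeta_k}\|_\infty$ is at most
$Cw_k/\sqrt{M_k}\le Cw_kt_k^{-a}$. Therefore
\begin{equation}\label{eq:width}
\EE[R\,\mathbf 1_{\cE_K}]\le
C\Big(\eta\Lambda+\Psi(2t_K\eta)+\sum_{k<K}t_k^{-a}\,\eta\,\EE[w_k\mathbf 1_{\cE_k}]\Big).
\end{equation}
By \eqref{eq:mass}, \eqref{eq:sums} and $t_K\le t_*$, this is at most $C\rho^{(a)}(\eta)$. In the two-round
version, \eqref{eq:width} holds with $K=1$, and its last sum is at most $\eta^{a+1}$. Markov's inequality
at level $\beta/2$ finishes both claims.
\end{proof}

For the lower bound we use the following result of \citet{jayram}, in the form given by
\citet{braverman}. Suppose that $d$ players, each holding one input bit and independent private coins,
communicate publicly, and let $\Pi_b$ be the transcript law on input $b\in\{0,1\}^d$. Then, for an
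absolute constant $C$,
\begin{equation}\label{eq:jayram}
\hel^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_{j=1}^d\hel^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_j}).
\end{equation}
Public coins are handled by conditioning on them.

\begin{lemma}[Contamination is hard to detect]\label{lem:hide}
Fix a dataset and $v\in[0,1]^\cS$. Independently for each record, with probability $\theta$, replace its
score by $v_s$, where $s$ is its group. Let $\Pi$ and $\Pi'$ be the transcript laws of an
$(\eps,\delta)$-private protocol before and after this operation. If $2\eps\theta\max_jn_j\le1$, then
\[
\TV(\Pi,\Pi')^2\le C\Big(\eps^2\theta^2\sum_jn_j^2+N\theta\delta\Big).
\]
\end{lemma}

\begin{proof}
Let the bit $b_j$ indicate whether silo $j$ performs the replacements. By group privacy, replacing $k$
records turns a probability $z$ into one between $e^{-k\eps}z-k\delta$ and $e^{k\eps}(z+k\delta)$. Average
over $k\sim\mathrm{Bin}(n_j,\theta)$, and put $\eps_j=2\eps n_j\theta$ and $\delta_j=e^2n_j\theta\delta$. The
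densities $f,f'$ of $\Pi_{\mathbf 0},\Pi_{\mathbf e_j}$ then satisfy $\int(f'-e^{\eps_j}f)_+\le\delta_j$, and the
same holds with $f$ and $f'$ exchanged. Where $f'\ge f$,
\[
\sqrt{f'}-\sqrt f\le(e^{\eps_j/2}-1)\sqrt f+\sqrt{(f'-e^{\eps_j}f)_+},
\]
and symmetrically elsewhere. So $\hel^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_j})\le C(\eps_j^2+\delta_j)$. Apply
\eqref{eq:jayram} and $\TV\le\hel$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta=c_1\eta$, with $c_1=c_1(\kappa)\le1/2$ so small that Lemma~\ref{lem:hide} applies and gives
$\TV(\Pi,\Pi')\le0.05$. Take $v$ from Lemma~\ref{lem:contam}, and let $\ell$ be the lower bound in that
lemma. The contaminated dataset is balanced. Call its profile $\nu'$.

Let $z_i$ be the scores of group $s$ in increasing order, and let $B_i$ indicate their replacement. Then
\[
\nu'_s-\nu_s^v=\frac1{N_s}\sum_i(B_i-\theta)(\delta_{v_s}-\delta_{z_i}).
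\]
The cdf of this signed measure is bounded by $\frac2{N_s}\max_k|\sum_{i\le k}(B_i-\theta)|$. Its integral
against $\phi_s$ is centered, with variance at most $4\Lambda^2\theta/N_s$. By the inequalities of
Kolmogorov and Chebyshev, \eqref{eq:close} fails with probability at most $C(\kappa)/(N\theta)$. This is at
most $0.05$ when $\sqrt d/\eps$ is large enough.

Under $\Pi'$, the interval therefore contains a point at distance at least $\ell$ from $T(\nu)$ with
probability at least $0.95-\beta$. Under $\Pi$, it does so with probability at least $0.9-\beta$, and it
contains $T(\nu)$ with probability at least $1-\beta$. Hence $\PP(|I|\ge\ell)\ge0.9-2\beta\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
\textbf{(1)} We first show that $\rho(t)\ge c(p,w)\,t^{p+1}$ for $t\le1$. Let $\ell=1/\lceil4g/t\rceil$. Some
interval $B=[u,u+\ell)\subset[0,1)$ has $\sum_s\nu_s(B)\le t/4$. Let $r$ maximize $F_r(u)$, and write
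$w_0=\min w$.

Suppose that $F_r(u)-F_s(u)\le t/4$ for some $s\ne r$. Then $|D(r,s,x,y)|\le t/2$ for $x\le y$ in $B$, so
$\Psi(t)\ge w_0\ell^pt/2$. Otherwise, for every $s\ne r$, we have $D(r,s,x,y)>0$ for $x\le y$ in $B$, and
$D(s,r,x,y)<0$ whenever $y\in B$. Then $\phi_r(u)-\phi_r(u+\ell)\ge w_0\ell^p$, so
$\Lambda\ge w_0\ell^p/2$. This proves the claim.

For $i\in\mathbb Z$ put $f(i)=\log_2\rho(2^{-i})+ai$. Call $i$ a peak if $f(i)\ge f(i')$ for all $i'\le i$.
At a peak, rounding $u$ up to a power of two in the definition of $\rho^{(a)}$ gives
$\rho^{(a)}(2^{-i})\le2^a\rho(2^{-i})$.

By convexity of $\rho$, we have $f(i+1)\le f(i)+a-1$. The running maximum of $f$ is at most $1$ at $i=0$,
and at least $(a-p-1)n-C$ at $i=n$. It rises only at peaks, by at most $a-1$ each time. So $[n]$ contains
at least $(1-\frac p{a-1})n-C$ peaks.

\textbf{(2)} \citet{mcgregor} prove the following. For fixed $\sigma$, any two-party protocol that is
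$\sigma$-private for each bit of uniform inputs $\mathbf x,\mathbf y\in\{0,1\}^M$ errs on
$\langle\mathbf x,\mathbf y\rangle$ by $\Omega_\sigma(\sqrt M/\log M)$ with probability at least $1/2$.

Take a grid dataset with $J=2M$, $B=\lceil L\rceil$, $V=16B$ and
\[
E_{2i-1}=-E_{2i}=2Bx_i+B(2y_i-1),
\]
where the two summands are held by the two silos. Then $|E_{2i}|=B(1+2x_iy_i)$. Lemma~\ref{lem:grid} gives
\[
T=\frac{BJ^{-p}}n\big(M+2\langle\mathbf x,\mathbf y\rangle\big),\qquad\Lambda\le J^{-p},\qquad\Psi(L\eta)=0 .
\]
An error of $L\rho(L\eta)$ in $T$ is thus an error of at most $L$ in $\langle\mathbf x,\mathbf y\rangle$. Changing
one bit replaces at most $4B$ records. For large $M$ this contradicts the cited result with $\sigma=4B$.
\end{proof}

\section{Proofs for Section~\ref{sec:rounds}}

\subsection{A prefix-sum game and round elimination}

Fix an integer $\tau\ge1$. In the game $\cG(M,B)$, Alice and Bob hold
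$\mathbf x,\mathbf y\in\{-B,\dots,B\}^M$. Put $\Delta_i=\sum_{k\le i}(x_k+y_k)$. The input is \emph{admissible}
if:
\begin{itemize}
\item exactly one $\Delta_i$ is nonpositive, and it equals $0$ or $-\tau$;
\item $\#\{i:\Delta_i\le t\}\le t$ for all $t\ge1$.
\end{itemize}
The goal is to output the nonpositive value.

A $k$-message protocol consists of public coins followed by $k$ messages, each from a prescribed
player. Its output is a function of the transcript, and its error is the largest failure probability
over admissible inputs. It is $\sigma$-private if a unit change in one coordinate of any input, admissible
or not, changes the transcript law by a factor of at most $e^\sigma$.

\begin{lemma}[Private round elimination]\label{lem:elim}
Given $M,B\ge1$, $\bar\sigma>0$ and $\gamma\in(0,1)$, set
\[
m=2BM,\qquad H=\big\lceil(M+1)e^{\bar\sigma}(2m^22^m/\gamma)^2\big\rceil,\qquad
M'=(M+1)^H,\qquad B'=H+M'+2m .
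\]
Let $\sigma\le\bar\sigma$. If $\cG(M',B')$ has a $\sigma$-private $k$-message protocol with error $\alpha$, then
$\cG(M,B)$ has a $4\sigma$-private $(k-1)$-message protocol with error at most $\alpha+\gamma$.
\end{lemma}

\begin{proof}
The game is symmetric, so assume that Alice speaks first. Call the public coins together with her
first message the \emph{opening}, and let $P_{\mathbf z}$ be its law when she holds $\mathbf z$. Identify
$[M']$, in order, with the leaves of an $(M+1)$-ary tree of depth $H$.

\monparagraph{Step 1: embedding.}
Fix an internal node $u$, with children $u_1,\dots,u_{M+1}$, and a background $\mathbf w\in[H]^{M'}$. Let
$\ell_j$ be the last leaf under $u_j$.

For each $j\in[M]$, Alice sends $B+x_j$ tokens to $u_j$ and $B-x_j$ tokens to $u_{M+1}$. She privately
places each of these $m$ tokens on an independent uniform leaf under its node. Her large input is
$\mathbf w$ plus the vector of token counts. Bob's large input is
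\[
-\mathbf w+\sum_{j\in[M]}(y_j-B)\,\mathbf e_{\ell_j}+\mathbf h,
\]
where $\mathbf h$ has prefix sums $0$ at $\ell_1,\dots,\ell_M$ and $M'+m$ at all other leaves. All entries are
bounded by $B'$ in absolute value.

The total prefix sum equals $\Delta_j$ at $\ell_j$ for $j\in[M]$, and it is at least $M'$ elsewhere. There are
only $M'$ leaves, so admissibility and the answer are preserved. A unit change in $\mathbf x$ moves one token,
which is two unit changes of the large input. A unit change in $\mathbf y$ is one such change. We obtain a
$2\sigma$-private protocol for $\cG(M,B)$ with error at most $\alpha$. Let $O_{\mathbf x}$ be the law of its
opening.

\monparagraph{Step 2: a scale at which one token is hidden.}
Fix $\mathbf z\in[H]^{M'}$. For each leaf $\ell$, the ratio $L_\ell=dP_{\mathbf z+\mathbf e_\ell}/dP_{\mathbf z}$ has
mean $1$ and is at most $e^{\sigma}$. Hence $\|L_\ell\|^2\le e^\sigma$ in $L^2(P_{\mathbf z})$. For a node $u$, let
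$L_u$ be the average of $L_\ell$ over the leaves under $u$. Along a uniform root-to-leaf path these averages
form a Hilbert-valued martingale. Its mean squared increments therefore sum to at most $e^\sigma$.

Choose a uniform depth in $\{0,\dots,H-1\}$, and then a uniform node $u$ of that depth. For each
$j\in[M+1]$ we get $\EE\|L_{u_j}-L_u\|^2\le(M+1)e^\sigma/H$. Let $f_j(u,\mathbf z)$ be the total variation
distance between the opening laws obtained by adding to $\mathbf z$ one uniform token under $u_j$, or one under
$u_{M+1}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\EE_uf_j(u,\mathbf z)\le\sqrt{(M+1)e^\sigma/H}.
\]

\monparagraph{Step 3: the background absorbs the other tokens.}
Take $\mathbf w$ uniform on $[H]^{M'}$, independent of $u$. Let $\mathbf x,\mathbf x'$ differ by one in coordinate
$j$, and let $\mathbf v$ be the count vector of the $m-1$ tokens that they share. By convexity,
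\[
\TV(O_{\mathbf x},O_{\mathbf x'})\le\EE_{\mathbf v}f_j(u,\mathbf w+\mathbf v).
\]
Given $u$ and $\mathbf v$, the laws of $\mathbf w+\mathbf v$ and $\mathbf w$ are within total variation $m/H$. Since
$0\le f_j\le1$,
\[
\EE_{u,\mathbf w}\TV(O_{\mathbf x},O_{\mathbf x'})\le\sqrt{(M+1)e^\sigma/H}+\frac mH\le\frac{\gamma}{m2^m}.
\]
There are $(2B+1)^M\le2^m$ inputs $\mathbf x$, each at most $m$ steps from $\mathbf 0$. We can therefore fix $u$ and
$\mathbf w$ so that $\TV(O_{\mathbf x},O_{\mathbf 0})\le\gamma$ for all $\mathbf x$.

\monparagraph{Step 4: deleting the message.}
Draw the opening from $O_{\mathbf 0}$ with public coins. Alice samples her private coins, including the token
positions, from their conditional law given this opening and $\mathbf x$. This is well defined because pure
privacy makes all the laws $O_{\mathbf x}$ equivalent. The players then exchange the remaining $k-1$ messages.

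The transcript law moves by at most $\gamma$ in total variation. Its density is the previous one multiplied by
$dO_{\mathbf 0}/dO_{\mathbf x}$. Each of these two factors changes by a factor of at most $e^{2\sigma}$ between
neighboring inputs. The new protocol is thus $4\sigma$-private.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}

\begin{proof}
\textbf{(1)} Suppose that an $r$-round protocol has ratio $L$. Put $k=2r$, $\tau=\lceil9L\rceil$,
$\bar\sigma=4^k$ and $\gamma=1/(8k)$. Start from the parameters $(1,\tau)$, and apply the map
$(M,B)\mapsto(M',B')$ of Lemma~\ref{lem:elim} $k$ times. Call the result $(M,B)$.

The game $\cG(M,B)$ has no $1$-private $k$-message protocol with error $1/3$. Otherwise, $k$ eliminations
would solve $\cG(1,\tau)$ with no message and with error $1/3+1/8<1/2$, which is impossible. Each application
of the map takes $z=\max(MB,4^k)$ to at most $\exp(\exp(Cz))$. Hence
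\begin{equation}\label{eq:tower}
\log^*(MB)\le Cr+\log^*\tau .
\end{equation}

We now solve this game with the audit protocol. Let $J=2M$ and $G=2BM+2M$. Let $V$ be the least even integer
that is at least $\max(8(BM+G),J^p)$. If $N\ge2(J+1)V$, the players can form the grid dataset with
\[
E_{2i-1}=\Delta_i,\qquad E_{2i}=\Delta_i-G .
\]
Each contributes their own prefix sums, and Bob also contributes $-G$. A unit change in an input adds $\pm1$ on
a suffix, so it replaces one record.

On an admissible input the signs of $E$ alternate, with one exception. So $\Lambda\le2J^{-p}$ by
Lemma~\ref{lem:grid}. Since $E_{2i}\le-J$, we also have $\#\{i:|E_i|\le u\}\le u$ for all $u\ge1$. For
$1\le u\le V/2$ this gives $\rho(u\eta)\le u(2+u)\eta J^{-p}$. For $u>V/2$ we have
$u^{-2}\rho(u\eta)\le2\eta/u\le4\eta J^{-p}$. As $a\ge2$,
\[
\rho^{(a)}(\eta)\le4J^{-p}/n .
\]
On the other hand, $|E_{2i-1}|+|E_{2i}|=G+2(-\Delta_i)_+$. So $T$ takes one of two known values, according to
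the answer of the game. They differ by $\tau J^{-p}/n>2L\rho^{(a)}(\eta)$.

The $2r$ replies of the silos would therefore solve $\cG(M,B)$ with privacy $1$ and error $1/3$. It follows that
$N<2(J+1)V$, and \eqref{eq:tower} gives $\log^*N\le Cr+C(L,p)$.

\textbf{(2)} Let $\mathbf x,\mathbf y$ be independent and uniform on $\{\pm1\}^M$. Take $J=2M$,
$B=\lceil J^{p/(a-1)}\rceil+1$, $V=8B$ and $E_{2i-1}=-E_{2i}=x_i+By_i$. This fits in $N$ records for some
$M\asymp N^{(a-1)/(a-1+p)}$. By Lemma~\ref{lem:grid}, $\Lambda\le J^{-p}$ and $\Psi(t)=0$ for $t\le(B-1)/n$.
Using $\rho(t)\le2t$ beyond that range, we get
\[
T=\frac{J^{-p}}n\big(MB+\langle\mathbf x,\mathbf y\rangle\big),\qquad
\rho^{(a)}(\eta)\le\eta\Lambda+2\eta(B-1)^{1-a}\le\frac{3J^{-p}}n .
\]
A protocol with ratio $L$ thus estimates $\langle\mathbf x,\mathbf y\rangle$ within $3L$, with probability $2/3$.

The first silo's message, together with the public coins, is $4$-private for each bit of $\mathbf x$. Given
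them, let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$. Under this conditional law, each bit
takes either value with probability at least $\pi_0=1/(1+e^4)$, whatever the other bits are. So the Hamming
distance between $\mathbf x$ and $\mathbf x'$ dominates $\mathrm{Bin}(M,\pi_0)$.

There is only one round, so $\mathbf y$ is independent of $\mathbf x$, $\mathbf x'$ and that message. By Jensen's
inequality, the estimate is within $3L$ of both $\langle\mathbf x,\mathbf y\rangle$ and
$\langle\mathbf x',\mathbf y\rangle$ with probability at least $4/9$. A sum of $k$ independent signs has atoms of
mass $O(k^{-1/2})$. Therefore
\[
\frac49\le\PP\big(|\langle\mathbf x-\mathbf x',\mathbf y\rangle|\le6L\big)\le\frac{C(L+1)}{\sqrt M},
\]
and $L\ge c\sqrt M$ for large $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oneshot}}

\begin{proof}
We use a multilevel Monte Carlo estimator \citep{giles}. If $C_0\eta>1/2$, return $[0,1]$. Otherwise let
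$K=\lceil\log_2(2/\eta)\rceil$, and draw public independent comparisons $q_1,\dots,q_{4^K}$ from $\mu$.

In a single round, collect the group sizes and, for each $k\in[K]$, run Lemma~\ref{lem:tree} on the first $4^k$
comparisons with $b=3k^2$. The privacy cost is at most $\eps/3+\sum_k\eps/(3k^2)\le\eps$. Call the estimates
$\widehat D_k$, and let $\Av_k$ denote the average over the first $4^k$ comparisons. Set
\[
\widehat T=\Av_1(\widehat D_1)_++\sum_{k=2}^K(\Av_k-\Av_{k-1})(\widehat D_k)_+ .
\]
With $e_k=(\widehat D_k)_+-D_+$, telescoping gives
\[
\widehat T-T=(\Av_KD_+-T)+\Av_1e_1+\sum_{k=2}^K(\Av_k-\Av_{k-1})e_k .
\]
Condition on counts in $\cE_0$. The first term has root mean square at most $2^{-K}\le\eta$. The variables
$e_k(q_i)$, $i\le4^k$, are exchangeable and have root mean square at most $Ck^4\eta$.

Given their multiset of values, $\Av_{k-1}e_k$ is the mean of a sample of size $4^{k-1}$ drawn without
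replacement. So the $k$th term has root mean square at most $C2^{-k}k^4\eta$. These bounds sum to $O(\eta)$, and
Chebyshev's inequality concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:pop}}

\begin{proof}[Proof of the upper bound]
Let $\widehat\nu$ be the empirical profile. Quantities without a subscript refer to $\nu$.

\monparagraph{Step 1: a band for the empirical cdfs.}
Put $\vartheta(u)=\arcsin\sqrt u$. The relative entropy between Bernoulli laws with parameters $u,u'$ is at least
$-2\log\cos(\vartheta(u)-\vartheta(u'))\ge(\vartheta(u)-\vartheta(u'))^2$.

Condition on the group sizes, which are balanced with high probability, and write the scores as $Q_s(U_i)$ with
$U_i$ uniform. Apply Chernoff's bound to the empirical cdf of the $U_i$ on a grid of mesh $h/2$ in $\vartheta$,
and extend by monotonicity. With $h=C\sqrt{\log N/N}$ we find that, with probability at least $1-\beta/2$, the
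dataset is balanced and
\begin{equation}\label{eq:band}
|\vartheta(\widehat F_s(x))-\vartheta(F_s(x))|\le h\qquad\text{for all }s,x .
\end{equation}

\monparagraph{Step 2: envelopes are close in Hellinger distance.}
Let $G_\pm(u)=\sin^2(\vartheta(u)\pm12h)$, with the angle clipped to $[0,\pi/2]$. For $r\in\cS$, let $\nu^{(r)}$ be
the profile whose cdfs on $[0,1)$ are $G_+\circ F_r$ in group $r$ and $G_-\circ F_s$ in every other group $s$.

Consider the map that clips an angle $\xi$ to $[0,\pi/2]$ and returns $Q_s(\sin^2\xi)$, with $Q_s(0)=0$ and
$Q_s(1)=1$. It sends the density $f(\xi)=\sin(2\xi)\ind{0\le\xi\le\pi/2}$ to $\nu_s$, and a translate of $f$ by
$\pm12h$ to $\nu_s^{(r)}$. By data processing,
\[
\hel^2(\nu_s,\nu_s^{(r)})\le\int\big(\sqrt{f(\xi+12h)}-\sqrt{f(\xi)}\big)^2\,d\xi\le Ch^2\log(1/h)=:H^2 .
\]
Indeed, points within $24h$ of the endpoints $0,\pi/2$ contribute $O(h^2)$. At distance $z$ from the endpoints,
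the squared derivative of $\sqrt f$ is $O(1/z)$. For $N\ge N_0$ we have $N^{-1/2}\le H\le C\log N/\sqrt N\le1$.

\monparagraph{Step 3: linear terms.}
Let $\psi_s=\phi_s-\int\phi_s\,d\nu_s$ and $\sigma_s^2=\int\psi_s^2\,d\nu_s$. We claim that
\begin{equation}\label{eq:lin}
H^2\Lambda+H\sigma_s\le C\omega(H).
\end{equation}
A contamination at rate $H^2/2$ lies within Hellinger distance $H$, so Lemma~\ref{lem:contam} bounds the first
term. This bounds the second as well if $\sigma_s\le2H\Lambda$. Otherwise $(1+H\psi_s/\sigma_s)\nu_s$ is a
probability law within Hellinger distance $H$ of $\nu_s$. By \eqref{eq:expand}, it raises $T$ by at least
$H\sigma_s$. This proves \eqref{eq:lin}.

If $\hel(\nu_s,\nu'_s)\le H$, write
$d\nu_s'-d\nu_s=(\sqrt{d\nu_s'}-\sqrt{d\nu_s})^2+2\sqrt{d\nu_s}(\sqrt{d\nu_s'}-\sqrt{d\nu_s})$. This gives
$|\int\psi_s\,d(\nu'_s-\nu_s)|\le2H^2\Lambda+2H\sigma_s$. By \eqref{eq:expand} and \eqref{eq:lin},
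\[
\Gamma:=\sum_r\Rem(\nu^{(r)})\le C\omega(H).
\]

\monparagraph{Step 4: sampling error.}
Under \eqref{eq:band}, every $q=(s,s',x,y)$ satisfies $D_{\nu^{(s')}}(q)\le D_{\widehat\nu}(q)\le D_{\nu^{(s)}}(q)$.
The integrand of $\Rem$ is monotone in the perturbed gap, so $\Rem(\widehat\nu)\le\Gamma$. By Chebyshev's
inequality, $|\langle\phi,\widehat\nu-\nu\rangle|\le C\sum_s\sigma_s/\sqrt N$, except on a further event of
probability $\beta/2$. Thus
\[
|T(\widehat\nu)-T(\nu)|\le C\omega(H).
\]

\monparagraph{Step 5: the empirical modulus.}
Let $\cN$ be the set of comparisons with $|\vartheta(F_s(x))-\vartheta(F_{s'}(y))|\le12h$. On $\cN$, each of the
two cdf values can be pushed past the other by its envelope. So $D_{\nu^{(s')}}\le-D$ if $D>0$, and
$D_{\nu^{(s)}}\ge-D$ if $D\le0$. Hence $\int_\cN|D|\,d\mu\le\Gamma$, and for every $t>0$,
\[
t\,\mu(\cN)\le\Gamma+\Psi(t).
\]
Outside $\cN$, use $\sin^2\xi-\sin^2\xi'=\sin(\xi-\xi')\sin(\xi+\xi')$. Both factors have absolute value at least
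$24h/\pi$, and sampling changes each by at most $2h$. Therefore $D_{\widehat\nu}/D\ge(1-\pi/12)^2\ge1/2$ there.

It follows that $\Lambda_{\widehat\nu}\le\Lambda+\mu(\cN)$ and $\Psi_{\widehat\nu}(t)\le t\mu(\cN)+\frac12\Psi(2t)$.
So $\rho_{\widehat\nu}(t)\le2\rho(2t)+2\Gamma$ for all $t$, and
\[
\rho_{\widehat\nu}^{(a)}(\eta)\le2^{a+1}\rho^{(a)}(\eta)+2\Gamma .
\]
Apply Theorem~\ref{thm:upper} conditionally on the data, and add the bound of Step 4.
\end{proof}

\begin{proof}[Proof of the lower bound]
For each of the two terms, we find a law $P'$ whose disparity differs from that of $P$ by that order, and whose
transcript law is within total variation $0.1$ of that under $P$. Le Cam's two-point argument, applied to the
larger term, then concludes.

For the sampling term, choose $\nu'$ attaining at least half of $\omega(c/\sqrt N)$. Define $P'$ with profile
$\nu'$, keeping the law of $S$ and the conditional law of $A$ given $(Z,S)$. The laws of the two full samples are
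within total variation $\sqrt N\,\hel(P,P')\le c$.

For the privacy term, let $\theta=c\eta$ and take $v$ from Lemma~\ref{lem:contam}. Obtain $P'$ by replacing $Z$
with $v_S$ with probability $\theta$, so that its profile is $\nu^v$. We have
$\EE\sum_jn_j^2\le N+\kappa N^2/d\le(1+\kappa)N^2/d$. So $\sum_jn_j^2\le20(1+\kappa)N^2/d$ with probability at least
$0.95$. Conditionally on any such sample from $P$, Lemma~\ref{lem:hide} gives total variation at most $0.05$
when $c$ is small. Averaging over the sample gives total variation at most $0.1$.
\end{proof}

\end{document}
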